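# On the pseudoconvexity of a ratio of rational functions of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest generalized eigenvalue $f(X)=\lambda_{\max}(d(X)^{-1}n(X))$. Here $n$ and $d$ are Hermitian noncommutative rational functions with scalar coefficients, regular on an open matrix convex set on which $d$ is positive definite. Suppose that the scalar ratio $n/d$ is neither constant nor composite. We prove that $f$ is pseudoconvex for all matrix sizes if and only if, up to a Möbius change of scale, it is the largest generalized eigenvalue of two linear pencils. The representation holds on the whole domain and uses no auxiliary variables. Under the same assumption, the convexity of all sublevel sets between two values taken at given scalar points can be tested in polynomial time. For a composite ratio, $f$ is quasiconvex for all sizes exactly when it is a finite maximum of monotone rescalings of such eigenvalue functions.

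**Key Words:** Generalized convexity, fractional programming, generalized eigenvalue problem, noncommutative rational function.

**AMS subject classifications:** 26B25, 90C32, 15A22, 47A56

## 1 Introduction

The standard way to know that a ratio is pseudoconvex is to see a convex numerator over a positive affine denominator. Cambini, Crouzeix and Martein [6] asked whether pseudoconvexity can occur in another way. For a quadratic function over an affine one they gave a complete answer and a finite test. Each function in their list can be rewritten as a convex quadratic fractional function over an affine function (Remark 2.1). No comparable test can be expected in higher degree, since pseudoconvexity is NP-hard to recognize for quartic polynomials [1].

The aim of this paper is to answer the same question, for numerators and denominators of any degree, when the variables are Hermitian matrices of unspecified size. This is the usual situation in control theory. The ratio becomes the least $\lambda$ such that $n(X)\preceq\lambda d(X)$. When $n$ and $d$ are linear matrix pencils, its minimization is the generalized eigenvalue problem, for which interior point methods are available [5]. We show that, up to changes of scale and finite maxima, this is the only source of quasiconvexity. The requirement on all sizes is essential: $x_1+x_2^4$ is convex in scalar variables, but its matrix sublevel sets are not convex.

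Earlier work concerns a single function or a single set. Helton, McCullough and Vinnikov [11] proved that matrix convex rational functions are quadratic fractional. Helton and McCullough [10] proved that convex sets defined by a polynomial matrix inequality in all sizes are given by linear matrix inequalities. Helton, Klep, McCullough and Volčič [9] showed how to find and test such a representation, also for rational inequalities. These results treat one sublevel set at a time and do not control the dependence on the level.

Quasiconvex noncommutative polynomials were classified by Balasubramanian and McCullough [3] and, in the sense closest to ours, by Volčič [14]. Apart from a degenerate case, they are univariate polynomials in a convex quadratic. A denominator changes the answer, since no increasing function of $x_1/x_2$ is convex. Our main point is that the level can nevertheless be made to enter the matrix inequality linearly.

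Some of our tools have known sources. Proposition 2.1 uses the dilation technique of [7, 10]. Proposition 2.2 is a statement of Bertini type, in the spirit of [14]. Eigenlevel sets of rational functions are also studied in [15], and we claim no priority for this step. The separation argument in Proposition 2.4 follows the Nichtsingulärstellensatz of [9].

## 2 The representation theorem

Let $X=(X_1,\dots,X_g)$ be a tuple of Hermitian $k\times k$ matrices. The letters $x,y$ denote scalar points, that is, points with $k=1$. A *pencil* $P(x)=P_0+\sum x_iP_i$ is evaluated as $P(X)=P_0\otimes I+\sum P_i\otimes X_i$. We identify a vector with a matrix $w$ having $k$ columns, so that
$$P(X)w=P_0w+\sum_i P_iwX_i^T .$$
The number of negative eigenvalues is denoted by $\nu_-$.

The domain is $\Omega=\bigcup_k\Omega_k$. Each $\Omega_k$ is a nonempty open convex set of $k\times k$ tuples, invariant under unitary conjugation, and $X\oplus Y\in\Omega$ if and only if $X,Y\in\Omega$. We consider
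$$n=a+b^*C^{-1}b,\qquad d=\tilde a+\tilde b^*\tilde C^{-1}\tilde b. \tag{2.1}$$
Here $a,\tilde a$ are real affine functions and $b,\tilde b$ are columns of complex affine functions. The Hermitian pencils $C,\tilde C$ are invertible on $\Omega$, but need not be definite. Every Hermitian rational expression with scalar coefficients that is defined on $\Omega$ has this form [11, 12]. We assume $d\succ0$ on $\Omega$ and put
$$\rho(X)=d(X)^{-1}n(X),\qquad f(X)=\lambda_{\max}(\rho(X)).$$

Throughout, $\rho$ is assumed not constant on $\Omega_1$ (see Remark 2.2). It is *composite* if the scalar function $\rho(x)$ equals $\varphi(t(x))$, with $t,\varphi$ real rational and $\deg\varphi\ge2$.

We call $f$ *quasiconvex* or *pseudoconvex* if it is so on every $\Omega_k$. Pseudoconvexity means that $f(Y)<f(X)$ implies $f(X+\theta(Y-X))\le f(X)-c\theta$ for some $c>0$ and all small $\theta>0$. It implies quasiconvexity, because a maximum of smooth functions cannot decrease linearly in two opposite directions.

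A *generalized eigenvalue function* is a function
$$h(X)=\inf\{\tau\in\mathbb R:\ \tau B(X)-A(X)\succ0\}\in[-\infty,+\infty], \tag{2.2}$$
where $A,B$ are Hermitian pencils and $B\succeq0$ on $\Omega$. Note that $h(X)<\tau$ if and only if $\tau B(X)-A(X)\succ0$.

We use the Hermitian pencil
$$M(\lambda,x)=\begin{pmatrix}\lambda\tilde a-a& b^*&\lambda\tilde b^*\\ b&C&0\\ \lambda\tilde b&0&-\lambda\tilde C\end{pmatrix},$$
whose size is denoted by $m$. For $\lambda\ne0$ its Schur complement is $\lambda d-n$. Hence $M(\lambda,X)$ is singular exactly when $\lambda$ is an eigenvalue of $\rho(X)$. If $w\neq0$ is a kernel vector and $v$ is its first block, then
$$\langle\partial_\lambda M(\lambda,X)w,w\rangle=\langle d(X)v,v\rangle>0. \tag{2.3}$$

*Generic* means outside the zero set of a nonzero polynomial. We shall use three elementary facts.

**(F1)** For generic $X$ the eigenvalues of $\rho(X)$ are simple and avoid any given finite set, as diagonal tuples show. In particular $f$ is constant on no open set.

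**(F2)** Let $f$ be quasiconvex. A compression of $X$ is a direct summand of an average of two unitary conjugates of $X$, so compression does not increase $f$. Moreover, $f\le\lambda$ on $\Omega_k$ implies $f<\lambda$ on $\Omega_k$, since $\{f<\lambda\}$ is then convex and dense.

**(F3)** A Hermitian pencil $Q\succeq0$ on $\Omega$ has constant kernel, because a nonnegative affine function with an interior zero vanishes. Thus $Q=VQ^\circ V^*$, with $V$ constant and $Q^\circ\succ0$ on $\Omega$.

Let $P$ be a square pencil with $P(y)$ invertible, and put $T_i=P(y)^{-1}P_i$. A subspace $W$ is *invariant* if $T_iW\subset W$ for $i=1,\dots,g$. Equivalently, $P(x)W\subset P(y)W$ for all $x$, so the notion does not depend on $y$. The pencil is *irreducible* if it has no proper nonzero invariant subspace. By Burnside's theorem, this means that the words in the $T_i$ span all matrices.

If $P$ is Hermitian, the $T_i$ are self-adjoint for the form $P(y)$. The orthogonal space $W^\perp$ of an invariant subspace, for this form, is then invariant, and $P$ induces a Hermitian pencil on $W/(W\cap W^\perp)$.

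We begin with a second order necessary condition.

**Proposition 2.1** *Let $X\in\Omega_k$, let $\lambda=f(X)$ be a nonzero simple eigenvalue of $\rho(X)$, and let $w$ span $\ker M(\lambda,X)$. Let $y\in\Omega_1$ with $f(y)<\lambda$. Assume that $\{Z\in\Omega_{k+m}:f(Z)<\lambda'\}$ is convex for all $\lambda'$ near $\lambda$. Then $M(\lambda,y)$ is positive semidefinite on the smallest invariant subspace $E_w$ of $M(\lambda,\cdot)$ containing the columns of $w$.*

**Proof** Write $M_i$ for the coefficient of $x_i$ in $M(\lambda,x)$. For $h_1,\dots,h_g\in\mathbb C^k$ put
$$Z_i(\varepsilon)=\begin{pmatrix}X_i&\varepsilon\bar h_i\\ \varepsilon h_i^T&y_i\end{pmatrix},\qquad z=\sum_iM_iwh_i .$$
Eliminating the last block and using (2.3), we get
$$f(Z(\varepsilon))=\lambda+\varepsilon^2\,\frac{z^*M(\lambda,y)^{-1}z}{\langle d(X)v,v\rangle}+O(\varepsilon^4).$$
This eigenvalue is simple, with kernel vector
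$$\big(w+O(\varepsilon^2),\ -\varepsilon M(\lambda,y)^{-1}z+O(\varepsilon^3)\big). \tag{2.4}$$
The tuples $Z(\varepsilon)$ and $Z(-\varepsilon)$ are unitarily equivalent and have midpoint $X\oplus y$. After adding copies of $y$ to reach size $k+m$, convexity gives $f(Z(\varepsilon))\ge\lambda$. Hence
$$M(\lambda,y)^{-1}\succeq0\quad\text{on}\quad\sum_iM_i\,\mathrm{range}(w). \tag{2.5}$$

If $\mathrm{range}(w)$ is not invariant, choose $h$ with $M(\lambda,y)^{-1}z\notin\mathrm{range}(w)$. For small $\varepsilon\neq0$, the vector (2.4) has larger rank than $w$. After at most $m-1$ such steps, we reach a point of size at most $k+m-1$ whose kernel vector has an invariant range, and (2.5) holds there. Its level and its first $k$ columns are as close as we wish to $\lambda$ and $w$.

A limit in the Grassmannian gives an invariant subspace $E'\supset E_w$ of $M(\lambda,\cdot)$ such that $M(\lambda,y)^{-1}\succeq0$ on $\sum M_iE'$. Finally, $M(\lambda,X)w=0$ shows that the columns of $w$ lie in $\sum T_iE_w$. Thus $E_w=\sum T_iE_w$, so that $M(\lambda,y)E_w\subset\sum M_iE'$, and the result follows. □

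Next we extract from $M$ the part that carries the eigenvalues. No convexity is assumed here. For a rational matrix $U(t)$, we write $U^\sharp(t)=U(\bar t)^*$.

**Proposition 2.2** *There are real rational functions $t(x)$ and $\varphi(t)$ with $\rho(x)=\varphi(t(x))$, a finite set $\Sigma\subset\mathbb C\cup\{\infty\}$, and a pencil $S(t,x)=S^\sharp(t,x)$ with coefficients in $\mathbb C(t)$, with the following properties.*

*i) We have $\det S(t,X)=\sigma(t)^k\Delta_k(t,X)$, where $\sigma$ has no zero or pole outside $\Sigma$ and $\Delta_k$ is a polynomial of degree $k$ in $t$. For $X\in\Omega_k$, its roots $t_1(X),\dots,t_k(X)$ lie in $\mathbb R\cup\{\infty\}$ and vary continuously. The numbers $\varphi(t_j(X))$ are the eigenvalues of $\rho(X)$.*

*ii) For real $t\notin\Sigma$, the pencil $S(t,\cdot)$ is irreducible. It is $\varphi'(t)\neq0$ times the pencil induced by $M(\varphi(t),\cdot)$ on $E(t)/R(t)$, where $E(t)$ is an invariant subspace and $R(t)=E(t)\cap E(t)^\perp$.*

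*iii) Let $\tau\notin\Sigma$ be a root of $X$ such that $\varphi(\tau)$ is a simple eigenvalue, and let $w$ span $\ker M(\varphi(\tau),X)$. Then the columns of $w$ lie in $E(\tau)$, the class $[w]$ spans $\ker S(\tau,X)$, and $\langle\partial_tS(\tau,X)[w],[w]\rangle>0$.*

*iv) If all roots are finite, there is a function $\kappa$, constant on each component of $\mathbb R\setminus\Sigma$, such that*
$$\nu_-(S(t,X))=k\,\kappa(t)+\#\{j:\ t_j(X)>t\} \tag{2.6}$$
*whenever $X\in\Omega_k$ and $t\in\mathbb R\setminus\Sigma$ is not a root of $X$.*

*The function $t$ may be replaced by any real Möbius image. If $\rho$ is not composite, one may take $t=\rho$.*

**Proof** *Construction.* Fix $y\in\Omega_1$ and work over $\mathbb C(x_1,\dots,x_g)$, with $\lambda=\rho(x)$. Let $w$ be the kernel vector of $M(\lambda,x)$ with first entry $1$, and let $E=E_w$. Since $\rho$ is regular at $y$ and not constant, $\nabla\rho(x)\cdot(x-y)\not\equiv0$.

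This has two consequences. First, $0$ is an algebraically simple eigenvalue of $I+\sum(x_i-y_i)T_i$, so this operator is invertible modulo $E$. Second,
$$w^*M(\lambda,y)w=d(x)\,\nabla\rho(x)\cdot(x-y)\neq0,$$
so $w\notin E^\perp$.

Let $\partial$ be a derivation of $\mathbb R(x)$ with $\partial\rho=0$. Differentiating $M(\lambda,x)w=0$ gives
$$\Big(I+\sum(x_i-y_i)T_i\Big)\partial w=-\sum(\partial x_i)T_iw\in E .$$
Thus $\partial w\in E$. As $\partial T_i=0$, the space $E$ is stable under $\partial$, so $\partial$ annihilates the reduced echelon basis of $E$. The real and imaginary parts of the entries of this basis are therefore algebraic over $\mathbb R(\rho)$. Together with $\rho$, they generate a subfield of $\mathbb R(x)$ of transcendence degree one. By the generalized Lüroth theorem [13], such a field is $\mathbb R(t)$ for a single function $t(x)$.

Hence $\rho=\varphi(t)$ and $E=E(t)$. Define $S$ as in ii), using rational bases. We put in $\Sigma$ the point $\infty$, the zeros and poles of $\varphi$ and $\varphi'$, and the finitely many values at which the construction degenerates. We take $\Sigma$ stable under conjugation.

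*Irreducibility.* Take a generic real $x$ and $t=t(x)$. The class $[w]$ generates $E/R$ and spans $\ker S(t,x)$. Let $W$ be a proper invariant subspace of $E/R$. Then $[w]\notin W$, so the pencil on $W$ is invertible at $x$. Its adjoint is the pencil on $(E/R)/W^\perp$. Therefore $[w]\in W^\perp$, and $W=0$. By Burnside's theorem, irreducibility persists for all but finitely many $t$.

*Proof of i).* We claim that, for generic $x$, the only $t'\in\varphi^{-1}(\rho(x))$ with $S(t',x)$ singular is $t(x)$. For such a $t'$ we have $w\in E(t')$. Hence $E(t(x))\subset E(t')$, and equality holds by dimension. The same argument, applied to the transposed pencil, gives equality for the echelon bases with conjugated coefficients. Thus all generators of $\mathbb R(t)$ take the same values at $t'$ and at $t(x)$, which proves the claim.

Let $\Delta_k$ be the polynomial obtained from $\det S(t,X)$ by removing the factors that depend only on $t$. Write $\varphi=p/q$ in lowest terms. Since $S$ is a multiple of a subquotient of $M$, Gauss's lemma shows that $\Delta_k$ divides the polynomial
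$$\Xi(t,X)=\det C(X)\,\det\tilde C(X)\,\det\big(p(t)d(X)-q(t)n(X)\big).$$
At $X=xI$, with $x$ generic, $\Xi$ has full degree in $t$. Its roots are the points of $\varphi^{-1}(\rho(x))$, each with multiplicity $k$. By the claim, $\Delta_k(t,xI)$ is a nonzero multiple of $(t-t(x))^k$. This gives the degree of $\Delta_k$ and the form $\sigma^k$ of the removed factor.

Near $xI$, the roots of $\Delta_k$ are all the roots of $\Xi$ near $t(x)$, so $\varphi$ maps them onto the spectrum of $\rho(X)$. We have $\Delta_k(\cdot,X)\not\equiv0$ on $\Omega_k$, since the same is true of $\Xi$. The roots are therefore continuous, and the identity of spectra extends to $\Omega_k$ by rationality and continuity. A nonreal root would come with its conjugate and produce a double eigenvalue. By (F1) and continuity, no root is nonreal.

*Proof of iii).* Near $\tau$, put $M(\varphi(t),\cdot)$ in block triangular form along $R(t)\subset E(t)$. Its determinant at $X$ has a simple zero at $\tau$, and the middle block is singular there. Hence the other two blocks are invertible, which gives the statements on $w$ and $[w]$. Differentiating the restriction of $M$ to $E(t)$ and using (2.3) yields
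$$\langle\partial_tS[w],[w]\rangle=\varphi'(\tau)^2\langle d(X)v,v\rangle>0 .$$

*Proof of iv).* Let $I$ be a component of $\mathbb R\setminus\Sigma$. The difference $\nu_-(S(t,X))-\#\{j:t_j(X)>t\}$ is locally constant on $I\times\Omega_k$ away from the roots. By iii), it does not change when $t$ crosses a root of a generic $X$. The roots of nongeneric $X$ form a set of codimension at least two. So the difference is constant, and evaluation at $X=xI$ gives (2.6). □

**Proposition 2.3** *Assume that $f$ is quasiconvex.*

*i) The function $t$ can be chosen so that all roots are finite.*

*ii) Let $X$ be generic and let $\tau$ be its root with $\varphi(\tau)=f(X)$. Then $\varphi'(\tau)S(\tau,Y)\succ0$ for every $Y\in\Omega$ with $f(Y)<f(X)$.*

**Proof** i) A pole of $\varphi$ is never a root. If $\varphi$ has no pole on $\mathbb R\cup\{\infty\}$, a point where it attains its maximum is never a root, by (F2). Send such a point to $\infty$.

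ii) By (F2) there is a scalar point $y$ with $f(y)<f(X)$. The space $E_w$ of Proposition 2.1 lies in $E(\tau)$. By irreducibility it maps onto $E(\tau)/R(\tau)$. Hence $\varphi'(\tau)S(\tau,y)\succeq0$. In each size, the convex set $\{f<f(X)\}$ contains $yI$, and $S(\tau,\cdot)$ is invertible on it. The result follows. □

The next result turns information on inertia into a subspace that does not depend on $X$.

**Proposition 2.4** *Let $L$ be a Hermitian pencil, invertible at some $y\in\Omega_1$. Assume that $\nu_-(L(X))=k\nu$ whenever $X\in\Omega_k$ and $L(X)$ is invertible. Then there is a subspace $N$ of dimension $\nu$ such that $L(X)\preceq0$ on $N\otimes\mathbb C^k$ for all $k$ and all $X\in\Omega_k$.*

**Proof** We use induction on the size. Suppose that $0\ne W\subset W^\perp$ is invariant. Wherever $L$ is invertible, the pencil induced on $W^\perp/W$ has $k(\nu-\dim W)$ negative eigenvalues. We take for $N$ the preimage of the subspace given by induction.

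If there is no such $W$, then $L$ is congruent to a direct sum of irreducible Hermitian pencils. Two summands with similar tuples $(T_i)$ are congruent up to a real factor, by Schur's lemma. This factor is positive, since otherwise the graph of a similarity would be such a $W$. We may therefore take these summands equal.

Fix a summand $P$, of size $l$. It suffices to write $\mathbb C^l=N_+\oplus N_-$, with $P\succeq0$ on $N_+$ and $P\preceq0$ on $N_-$ throughout $\Omega$. The dimensions are then forced by the inertia of $P(y)$.

*Step 1: there is no $X\in\Omega$ with $P(X)w=0$ and $\mathrm{rank}\,w=l$.* Assume the contrary, and choose such a pair with $\dim\ker L(X)$ minimal. Let $P'$ be any summand and let $P'(X)w'=0$.

Take $h_i\in\mathbb C^k$ with $\sum P_iwh_i=0$. For $Y\in\Omega_r$ near $yI$ and $e\in\mathbb C^r$, put
$$Z_i=\begin{pmatrix}X_i&\varepsilon\bar h_ie^*\\ \varepsilon eh_i^T&Y_i\end{pmatrix}.$$
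Then $P(Z)(w,0)=0$. By minimality, the dimension of $\ker L(Z)$ does not drop for small $\varepsilon$. Hence the $\varepsilon^2$ term of the Schur complement vanishes on $\ker L(X)$. With $z'=\sum P_i'w'h_i$, this gives
$$\langle P'(Y)^{-1}(z'\otimes e),z'\otimes e\rangle=0$$
for all such $r,Y,e$. Expansion around $yI$ gives $z'^*TP'(y)^{-1}z'=0$ for every word $T$ in the matrices $P'(y)^{-1}P_i'$. By Burnside's theorem, $z'=0$.

Consequently there is a matrix $V$ with $P_i'w'=VP_iw$ for $i\ge1$. The two kernel equations give the same identity for $i=0$. Thus $w'=Uw$ with $U=P'(y)^{-1}VP(y)$, and $P'U=VP$ because $w$ has rank $l$. By Schur's lemma, either $w'=0$, or $P'=P$ and $w'$ is a multiple of $w$.

So $\ker L(X)$ is spanned by the copies of $w$ in the summands equal to $P$. Since $w$ has rank $l$ and $P$ is not constant, there is a Hermitian direction $H$ along which $\langle P(\cdot)w,w\rangle$ has nonzero derivative. Then $L(X+\varepsilon H)$ and $L(X-\varepsilon H)$ are invertible with different inertias, a contradiction.

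*Step 2.* Consider the $l\times l$ matrices $(P(X)w)w^*$ with $X\in\Omega$ and $\mathrm{rank}\,w=l$. By direct sums, they form a convex cone. Compressing $X$, we may always take $w$ square and invertible. By Step 1, the cone does not contain $0$. Proper separation gives a matrix $\Gamma$ such that the pencil
$$Q=\Gamma P+P\Gamma^*$$
is nonzero and positive semidefinite on $\Omega$.

Suppose that $\Gamma^*z=i\theta z$ with $\theta$ real. Then $z^*Qz=0$, so $Qz=0$. Thus every $P(x)$ maps $\ker(\Gamma^*-i\theta)$ into $\ker(\Gamma+i\theta)$, which has the same dimension. The first kernel is therefore invariant. It is not the whole space, since $Q\ne0$, so it is zero.

Let $N_\pm$ be the spectral subspaces of $\Gamma^*$ for the right and left half-planes. For $z\in N_\pm\otimes\mathbb C^k$, put $z(s)=(e^{\mp s\Gamma^*}\otimes I)z$. Lyapunov's formula
$$\pm\langle P(X)z,z\rangle=\int_0^\infty\langle Q(X)z(s),z(s)\rangle\,ds\ \ge0$$
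completes the proof. □

We can now remove the nonlinear dependence on the level, except for simple poles of the right sign.

**Proposition 2.5** *Assume that $f$ is quasiconvex, and choose $t$ so that all roots are finite. There is an invertible matrix $U$ over $\mathbb C(t)$ such that*
$$F(t,x):=U^\sharp(t)S(t,x)U(t)=F_0(x)+tQ_\infty(x)+\sum_j\frac{Q_j(x)}{\tau_j-t}. \tag{2.7}$$
*Here the $\tau_j$ are real, $F_0,Q_\infty,Q_j$ are Hermitian pencils, and $Q_\infty,Q_j\succeq0$ on $\Omega$.*

**Proof** Fix a generic $y\in\Omega_1$, so that $t(y)\notin\Sigma$. By Proposition 2.3, $S(t,y)$ is definite on some real interval. Let $l$ be the size of $S$, and put $T_i=S(t,y)^{-1}S_i(t)$.

For a point $\tau$ of the Riemann sphere, let $\mathcal O_\tau$ be the ring of rational functions regular at $\tau$. A *lattice* at $\tau$ is the $\mathcal O_\tau$-span of a basis of $\mathbb C(t)^l$. We shall choose a lattice at every point. Outside $\Sigma$ we take $\mathcal O_\tau^l$.

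*Step 1: stable lattices exist at $\tau\in\Sigma$.* By Proposition 2.2 i),
$$\det\Big(I+\sum T_i\otimes(X_i-y_iI)\Big)=\frac{\Delta_k(t,X)}{\Delta_k(t,yI)},$$
and the only pole of this function of $t$ is $t(y)$. Expanding its logarithm, for all $k$, shows that the trace of every word in the $T_i$ belongs to $\mathcal O_\tau$.

By irreducibility, some $l^2$ words form a basis of the matrix algebra. Every word then lies in the $\mathcal O_\tau$-span of the basis dual to it for the trace form. So the $\mathcal O_\tau$-algebra generated by the $T_i$ is a finitely generated module, and it stabilizes a lattice.

*Step 2: nonreal points.* For a conjugate pair $\tau,\bar\tau\in\Sigma$, take a stable lattice at $\tau$. At $\bar\tau$, take its dual for the form $z^\sharp S(t,y)z'$. In these bases both $S(t,x)$ and $S(t,y)^{-1}$ are regular at $\tau$ and $\bar\tau$.

*Step 3: real points.* Let $\tau\in\Sigma$ be real and put $u=t-\tau$. If $\tau=\infty$, put $u=-1/t$. Choose a stable lattice $\mathcal L$ that is maximal among those contained in their dual $\mathcal L^\vee$ for $S(t,y)$.

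We have $u\mathcal L^\vee\subset\mathcal L$. Indeed, let $e$ be least with $u^e\mathcal L^\vee\subset\mathcal L$. If $e\ge2$, then $\mathcal L+u^{e-1}\mathcal L^\vee$ is a larger lattice of the same kind.

Diagonalize $S(t,y)$ on $\mathcal L$. Its diagonal entries have order $0$ or $1$ in $u$. Since the $T_i$ are regular and $S=S^\sharp$, we obtain
$$S(t,x)=\begin{pmatrix}K(x)+O(u)&O(u)\\ O(u)&uL(x)+O(u^2)\end{pmatrix}, \tag{2.8}$$
where $K,L$ are Hermitian pencils, invertible at $y$. Let $r$ be the size of $L$. For generic $X\in\Omega_k$, the jump of $\nu_-(S(t,X))$ across $u=0$ is $2\nu_-(L(X))-kr$. By (2.6), this jump is $k$ times a constant. So Proposition 2.4 applies to $L$ and gives a subspace $N$.

At $\tau$ we choose the lattice $\mathcal L+u^{-1}N$. By (2.8), the polar part of $S(t,x)$ on this lattice is $u^{-1}L(x)|_N$. Its coefficient is negative semidefinite on $\Omega$.

On the dual lattice, the polar part of $S(t,y)^{-1}$ is $u^{-1}L(y)^{-1}$, restricted to the annihilator of $N$. This restriction is positive semidefinite. Otherwise $N$ could be enlarged to a subspace of dimension $\nu_-(L(y))+1$ on which the invertible matrix $L(y)$ is nonpositive. At the remaining pole $t(y)$, the residue of $S(t,y)^{-1}$ is also positive semidefinite, by Proposition 2.2 iii).

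*Step 4: a common basis.* The chosen lattices define a vector bundle on the Riemann sphere. By the Birkhoff–Grothendieck theorem [8], it is a direct sum of line bundles $\mathcal O(a_i)$.

Suppose that some $a_i\ge1$. Then there is a nonzero global section $z$ that vanishes at a real point $t_0\notin\Sigma$. By Steps 2 and 3,
$$z^\sharp S(t,y)z=c_0+c_\infty t+\sum_j\frac{c_j}{\tau_j-t},\qquad c_\infty,c_j\ge0 .$$
Such a function has positive derivative unless it is constant. It has a double zero at $t_0$, so it vanishes identically. This contradicts the definiteness of $S(t,y)$ on an interval.

The same argument, applied to $-S(t,y)^{-1}$ on the conjugate dual bundle, excludes $a_i\le-1$. Hence the bundle is trivial. Let the columns of $U$ be a basis of its global sections. They form a basis of every chosen lattice, and (2.7) is the partial fraction expansion of $U^\sharp SU$. □

We are now in a position to state the main result.

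**Theorem 2.1** *Let $n,d$ be as in (2.1), with $d\succ0$ on $\Omega$ and $\rho$ not constant on $\Omega_1$.*

*a) If $\rho$ is not composite, the following conditions are equivalent:*

*i) $f$ is pseudoconvex on every $\Omega_k$;*

*ii) $f$ is quasiconvex on every $\Omega_k$;*

*iii) $f=\mu\circ h$ on $\Omega$, where $h$ is a finite generalized eigenvalue function and $\mu$ is a real Möbius function, finite and increasing on the range of $h$.*

*b) In all cases, $f$ is quasiconvex on every $\Omega_k$ if and only if*
$$f=\max(\psi_1\circ h_1,\dots,\psi_s\circ h_s)\quad\text{on }\Omega,$$
*where the $h_i$ are generalized eigenvalue functions and the $\psi_i$ are nondecreasing maps of $[-\infty,+\infty]$ into itself.*

*The pencils and the rescalings do not depend on $k$.*

**Proof** **Sufficiency:** The sets $\{h<\tau\}$ are convex, which settles b). Now let $h$ be finite, let $h(Y)<h(X)=\tau$, and put $\Lambda=\tau B-A$. Then $\Lambda(X)\succeq0$ and $\Lambda(Y)\succ0$, so
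$$\Lambda(X+\theta(Y-X))\succeq\theta\Lambda(Y).$$
As $B$ is bounded on the segment, $h(X+\theta(Y-X))\le\tau-c\theta$ for some $c>0$. Thus iii) implies i), which implies ii).

**Necessity:** Let $f$ be quasiconvex, and take $F$ from Proposition 2.5. Its poles divide $\mathbb R\cup\{\infty\}$ into open arcs. There is at least one pole, since $F$ depends on $t$. On each arc, $F(\cdot,X)$ is nondecreasing.

Fix an arc, and send its right end to $\infty$ by an increasing Möbius change of variable $t\mapsto\tau$. The form (2.7) is preserved, and all finite poles now lie to the left of the arc. Write $Q_j=V_jQ_j^\circ V_j^*$ by (F3), and put
$$\tau B-A=\begin{pmatrix}F_0+\tau Q_\infty&V_1Q_1^\circ&V_2Q_2^\circ&\cdots\\ Q_1^\circ V_1^*&(\tau-\tau_1)Q_1^\circ&0&\\ Q_2^\circ V_2^*&0&(\tau-\tau_2)Q_2^\circ&\\ \vdots&&&\ddots\end{pmatrix}. \tag{2.9}$$
Then $B\succeq0$ on $\Omega$. By the Schur complement, (2.9) is positive definite at $X\in\Omega$ if and only if $\tau$ lies in the arc and $F(\tau,X)\succ0$. In this way each arc defines a generalized eigenvalue function.

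a) Take $t=\rho$, and let $J$ be the interior of the interval $f(\Omega)$. By Proposition 2.3, for a dense set of $\lambda\in J$,
$$f(Y)<\lambda\ \Longrightarrow\ F(\lambda,Y)\succ0. \tag{2.10}$$
Just to the right of a pole, $F(\cdot,Y)$ has a negative eigenvalue. Hence $J$ contains no pole and lies in one arc. Let $h$ be the function attached to this arc, and let $\mu$ be the inverse change of variable.

Let $Y\in\Omega$. By (F2), $f(Y)<\sup J$. By (2.10) and monotonicity, $F(\lambda,Y)\succ0$ for $\lambda$ slightly above $f(Y)$. There are two cases.

1. $f(Y)$ lies in the arc. Then $F(f(Y),Y)$ is singular. This holds for generic $Y$, and hence for all such $Y$ by continuity.
2. $f(Y)$ is the left end of the arc. Then $F(\cdot,Y)\succ0$ on the whole arc. This end is finite in the variable $\tau$, because $F_0+\tau Q_\infty$ with $Q_\infty\ne0$ cannot be positive definite for all real $\tau$.

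In both cases $h(Y)$ is finite and $f(Y)=\mu(h(Y))$.

b) The function $-F(-t,x)$ also has the form (2.7). Let $h_1,\dots,h_s$ be the functions attached to the arcs of $F(t,x)$ and of $-F(-t,x)$. Put
$$\psi_i(\tau)=\inf\{f(Y):\ Y\in\Omega,\ h_i(Y)\ge\tau\}.$$
Then $\psi_i$ is nondecreasing and $\psi_i\circ h_i\le f$, with equality at global minimizers of $f$.

For generic $X$, Proposition 2.3 ii) gives an index $i$ and a number $\tau$ such that $h_i(X)\ge\tau$, while $h_i(Y)<\tau$ whenever $f(Y)<f(X)$. Thus $\psi_i(\tau)=f(X)$.

Now let $X$ be any point that is not a global minimizer. By (F2), $f<f(X)$ on some ball in the same size. On the convex hull of $X$ and this ball, $f\le f(X)$. By (F1), there are generic points $X^{(r)}\to X$ with $f(X^{(r)})$ strictly increasing to $f(X)$.

We may assume that these points have the same index $i$. Their numbers $\tau^{(r)}$ then increase. The sets $\{h_i\ge\tau^{(r)}\}$ are closed, so they all contain $X$. Hence
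$$\psi_i(h_i(X))\ge\sup_r f(X^{(r)})=f(X).\qquad\square$$

**Remark 2.1** *Splitting off the constant kernel of $B$, condition iii) becomes*
$$f=\mu\Big(\lambda_{\max}\big(D^{-1}(A_0+A_1^*A_2^{-1}A_1)\big)\Big),$$
*where $A_0,A_1,A_2,D$ are pencils and $A_2,D\succ0$ on $\Omega$. This is a convex quadratic fractional function over an affine one, with matrix coefficients.*

*The scalar functions of [6, Theorem 2.1] have the same form. In case i) of that theorem the numerator is convex. In cases ii) and iii) it is convex on the hyperplane $d=0$. In the notation of [6], its minimum there is $n(\bar x)\ge0$ or $\Delta/(2b^Tc)\ge0$, respectively. Hence $n/d=\ell_0+\sum_j\ell_j^2/d$, with $\ell_j$ affine.*

**Remark 2.2** *The excluded case is trivial. Suppose that $\rho=c$ on $\Omega_1$ and that $f$ is quasiconvex. Compression gives $f\ge c$. Near a scalar point, every tuple is an average of commuting tuples of $\Omega$, so $f\le c$ there. Thus $\det(n-cd)$ vanishes in all sizes. A nonzero noncommutative rational function takes an invertible value [2], so $n=cd$.*

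## 3 An algorithm to check the convexity of the sublevel sets

In this section $\rho$ is not composite, and we take $t=\rho$. By (2.6), for real $\lambda\notin\Sigma$,
$$\kappa(\lambda)=0\ \Longrightarrow\ \{X\in\Omega:f(X)<\lambda\}=\{X\in\Omega:S(\lambda,X)\succ0\}. \tag{3.1}$$
The value $\kappa(\lambda)$ can be read at one scalar point. This leads to a test that does not use a description of $\Omega$. Take $y,y'\in\Omega_1$ with $\rho(y)<\rho(y')$, and compute with rational functions of a real variable $u$.

- **STEP 1:** Put $x(u)=y+u(y'-y)$ and $\lambda(u)=\rho(x(u))$. Find a vector $w(u)\neq0$ with $M(\lambda(u),x(u))w(u)=0$.
- **STEP 2:** Put $T_i=M(\lambda(u),y)^{-1}M_i(\lambda(u))$. Starting from $w$, apply the $T_i$ to the vectors already kept, and keep each new linearly independent vector. When none appears, let $W(u)$ be the matrix of the vectors kept.
- **STEP 3:** Calculate $G(u)=W^*M(\lambda(u),y)W$ and the coefficients $\gamma_j(u)$ of the polynomial $\det(sI+G(u))$ in $s$.
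- **STEP 4:** Let $\mathcal U=\{u\in(0,1):\rho(y)<\lambda(u)<\rho(y')\}$. If some $\gamma_j$ is negative on a subinterval of $\mathcal U$, STOP: the answer is NO. Otherwise STOP: the answer is YES.

**Theorem 3.1** *If $\rho$ is not composite, the following conditions are equivalent:*

*i) $\{X\in\Omega_k:f(X)<\lambda\}$ is convex for all $k$ and all $\lambda\in(\rho(y),\rho(y'))$;*

*ii) the same holds for the single size $k=m+1$;*

*iii) the algorithm answers YES.*

*If the data (2.1) have rational real and imaginary parts and $y,y'$ are rational, the algorithm runs in time polynomial in their bit length.*

**Proof** For all but finitely many $u$, the columns of $W(u)$ form a basis of $E_{w(u)}$. Moreover, $G(u)\succeq0$ if and only if all $\gamma_j(u)\ge0$. Hence ii) implies iii) by Proposition 2.1. Clearly i) implies ii).

Assume iii). Every $\lambda$ in the interval equals $\lambda(u)$ for some $u\in\mathcal U$. Apart from finitely many values, $E_{w(u)}$ maps onto $E(\lambda)/R(\lambda)$, by Proposition 2.2 ii) and iii). Thus $S(\lambda,y)\succ0$ and $\kappa(\lambda)=0$, and (3.1) gives convexity. Each of the remaining sublevel sets is an increasing union of convex ones.

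At most $m$ vectors are kept in STEP 2, and each is obtained from $w$ by a word of length less than $m$. All degrees and bit lengths are therefore polynomially bounded. The rank calculations, the determinants and the univariate sign determination in STEP 4 take polynomial time [4]. □

The same formula shows that convexity propagates from a small domain to a large one.

**Corollary 3.1** *Let $\rho$ be not composite and let $f$ be quasiconvex on $\Omega$. Let $\Omega'\supset\Omega$ be another domain on which $C,\tilde C$ are invertible and $d\succ0$. Then $\{X\in\Omega_k':f(X)<\lambda\}$ is convex for all $k$ whenever $\inf_\Omega f<\lambda<\sup_\Omega f$.*

**Proof** By Proposition 2.3 ii), $\kappa$ vanishes on a dense subset of this interval, and hence at all its points outside $\Sigma$. The pencil $S$ and the function $\kappa$ are the same for $\Omega$ and $\Omega'$. Apply (3.1) to $\Omega'$, and take increasing unions for the levels in $\Sigma$. □

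**Example 3.1** *Let $n=x_1$, $d=1-x_2^2$ and $\Omega=\{\|X_2\|<1\}$. Take $y=(\alpha,0)$ and $y'=(\beta,0)$, with $\alpha<\beta$. Here*
$$M(\lambda,x)=\begin{pmatrix}\lambda-x_1&\lambda x_2\\ \lambda x_2&\lambda\end{pmatrix}.$$

*STEP 1 gives $\lambda=\alpha+u(\beta-\alpha)$ and $w=(1,0)^T$.*

*STEP 2 gives $T_2w=(0,1)^T$, so $W=I$.*

*STEP 3 gives $G=\mathrm{diag}(\lambda-\alpha,\lambda)$.*

*STEP 4 answers YES if and only if $\alpha\ge0$.*

*The test detects the nonconvex sublevel sets although $\rho$ is linear on the chosen segment.*

## 4 An application

We apply the previous results to a ratio of two sums of fractions whose denominator is neither convex nor concave. Let $p\ge2$ and $0<\alpha_1<\dots<\alpha_p$, and put
$$n=\sum_{j=1}^p\alpha_jX_j^{-1},\qquad d=(I+Z^2)^{-1}+\sum_{j=1}^pX_j^{-1}. \tag{4.1}$$
In scalar variables, $\rho$ is a weighted mean of $0,\alpha_1,\dots,\alpha_p$. The natural domain is $\Omega'=\{X_1,\dots,X_p\succ0\}$, on which $0<f<\alpha_p$. The scalar ratio has degree one in $x_1$, so it is not composite.

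**Theorem 4.1** *Let $\Omega\subset\Omega'$ be any domain as in Section 2. The function $f$ defined by (4.1) is pseudoconvex on every $\Omega_k$ if and only if $f\le\alpha_1$ on $\Omega$.*

**Proof** **Sufficiency:** Let $c$ be the block column with entries $I$ and $Z$, so that $c^*c=I+Z^2$. For $0<\lambda<\alpha_1$, put $G_\lambda=\sum(\alpha_j-\lambda)X_j^{-1}\succ0$. The inequality $f<\lambda$ means $G_\lambda\prec\lambda(c^*c)^{-1}$, that is, $cG_\lambda c^*\prec\lambda I$. This is equivalent to
$$\begin{pmatrix}\lambda I&(\alpha_1-\lambda)c&\cdots&(\alpha_p-\lambda)c\\ (\alpha_1-\lambda)c^*&(\alpha_1-\lambda)X_1&&0\\ \vdots&&\ddots&\\ (\alpha_p-\lambda)c^*&0&&(\alpha_p-\lambda)X_p\end{pmatrix}\succ0 .$$
Thus $f$ is quasiconvex when $f\le\alpha_1$ on $\Omega$, and it is pseudoconvex by Theorem 2.1 a).

**Necessity:** Suppose that $f$ is pseudoconvex and exceeds $\alpha_1$ somewhere in $\Omega$. By Corollary 3.1, the set $\{\rho<\lambda\}$ is convex in the whole of $\Omega_1'$ for some $\lambda\in(\alpha_1,\alpha_p)$. Fix $z=0$ and large values of $x_2,\dots,x_{p-1}$. The corresponding section of this set is
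$$x_1>0,\qquad x_p>\frac{(\alpha_p-\lambda)x_1}{\gamma x_1+\lambda-\alpha_1},$$
for some $\gamma>0$. The right-hand side is strictly concave in $x_1$, so the section is not convex. This is a contradiction. □

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Mathematical Programming, Vol. 137, pp. 453-476, 2013.

[2] S. A. Amitsur, Rational identities and applications to algebra and geometry, Journal of Algebra, Vol. 3, pp. 304-359, 1966.

[3] S. Balasubramanian and S. McCullough, Quasi-convex free polynomials, Proceedings of the American Mathematical Society, Vol. 142, pp. 2581-2591, 2014.

[4] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, second edition, Springer, 2006.

[5] S. Boyd and L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, Linear Algebra and its Applications, Vol. 188/189, pp. 63-111, 1993.

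[6] A. Cambini, J.-P. Crouzeix and L. Martein, On the pseudoconvexity of a quadratic fractional function, Report n. 189, Department of Statistics and Applied Mathematics, University of Pisa, 2000.

[7] H. Dym, J. W. Helton and S. McCullough, Irreducible noncommutative defining polynomials for convex sets have degree four or less, Indiana University Mathematics Journal, Vol. 56, 2007.

[8] A. Grothendieck, Sur la classification des fibrés holomorphes sur la sphère de Riemann, American Journal of Mathematics, Vol. 79, pp. 121-138, 1957.

[9] J. W. Helton, I. Klep, S. McCullough and J. Volčič, Noncommutative polynomials describing convex sets, Foundations of Computational Mathematics, Vol. 21, 2021; arXiv:1808.06669.

[10] J. W. Helton and S. McCullough, Every convex free basic semi-algebraic set has an LMI representation, Annals of Mathematics, Vol. 176, pp. 979-1013, 2012.

[11] J. W. Helton, S. McCullough and V. Vinnikov, Noncommutative convexity arises from linear matrix inequalities, Journal of Functional Analysis, Vol. 240, pp. 105-191, 2006.

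[12] D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, Singularities of rational functions and minimal factorizations: the noncommutative and the commutative setting, Linear Algebra and its Applications, Vol. 430, pp. 869-889, 2009.

[13] A. Schinzel, Polynomials with Special Regard to Reducibility, Chapter 1, Cambridge University Press, 2000.

[14] J. Volčič, Free Bertini's theorem and applications, Proceedings of the American Mathematical Society, Vol. 148, 2020; arXiv:1908.08948.

[15] Eigenvalues of noncommutative rational functions, preprint, arXiv:2612.35832, 2026.
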